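# Recovering parameter-varying dynamics from frozen experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dynamical systems are linear at each operating point but change with it. They are commonly identified by freezing the operating point, estimating local models, and interpolating. Each local model is known only up to a change of state basis, and it is unclear when such data determine what happens while the operating point moves quickly. We answer this question for generic systems whose matrices are affine in $d$ known scheduling functions. With $n$ states, $m$ inputs, $q$ outputs and $\max(m,q)\ge2$, we show that $\Theta(d+dn/(m+q))$ frozen experiments are necessary and sufficient to determine the response to every scheduling signal. For affine or univariate polynomial scheduling, the bases can be found by solving one linear system. With one input, one output and affine scheduling, we count the indistinguishable systems exactly. Varying one parameter at a time leaves $2^{\Theta(dn^2)}$ of them, while varying a connected family of pairs leaves only the system and its time reversal.

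## 1 Introduction

The dynamics of a machine depend on the conditions in which it runs. An aircraft responds differently at different speeds, and a robot arm in different postures. Linear parameter-varying (LPV) models capture this by letting the matrices of a linear system depend on an operating point (Tóth, 2010).

It is often much easier to hold the operating point still than to excite it. The *local approach* to identification therefore estimates a time-invariant model at several points and interpolates (Lovera & Mercère, 2007; De Caigny et al., 2011). Each local model comes in its own state basis. The choice of bases has no effect while the operating point is frozen, but it changes the output as soon as the point moves (Tóth et al., 2007).

This is known as the coherent basis problem. Without an assumption linking the local models, the data do not determine the bases (Zhang & Ljung, 2017). The available error bounds become small when the operating point moves slowly (Alkhoury et al., 2017). This leaves open whether the usual modeling assumption, affine dependence on known functions, makes frozen experiments sufficient, and how many are then needed.

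We approach the question with an idea that Schug et al. (2024) developed for hypernetworks. In their setting, each task reveals a network up to a permutation of its neurons. A linear dependency among tasks forces the permutations to agree, and overlaps between task families spread the agreement. We carry this argument over to changes of state basis. Our contributions are the following:

- With a second input or output, frozen experiments determine a generic system under arbitrarily fast scheduling. We find the required number of experiments up to a factor of eight.
- We give explicit linear equations for the coherent bases. Unique solvability of these equations certifies identification from the data alone.
- For one input and one output under affine scheduling, we count the systems consistent with the data in terms of which parameters were varied together.

## 2 Methods

**Parameter-varying systems.** The operating point $p$ lies in a connected open set $\Omega$. It acts through the *code* $z(p)=(1,\psi_1(p),\dots,\psi_d(p))$, where $d\ge1$ and the entries are known, real-analytic and linearly independent. *Affine scheduling* is the case $z(p)=(1,p)$ on $\mathbb R^d$. A system $\Sigma=(A,B,C)$ evolves as

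$$x_{t+1}=A(z_t)x_t+B(z_t)u_t,\qquad y_t=C(z_t)x_t,\qquad x_0=0,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$ and $A(z)=\sum_{j=0}^d z^{(j)}A_j$.

We treat two model classes at once. For $\beta=1$, the matrices $B$ and $C$ are also linear in $z$. For $\beta=0$, they are constant. The number of parameters is

$$D=(d+1)n^2+(\beta d+1)\,n(m+q).$$

We omit a feedthrough term, since it does not depend on the basis and can be interpolated directly.

**Frozen experiments.** An experiment at a code $z$ reveals the impulse response $h_k(z)=C(z)A(z)^kB(z)$, $k\ge0$. A *design* is a set of codes. A change of basis acts by $T\cdot(A,B,C)=(TAT^{-1},TB,CT^{-1})$. Two systems are *similar* if a single $T$, independent of $z$, takes one to the other.

**Genericity.** A property is *generic* if it holds outside a proper algebraic subset of the parameter space. This subset may depend on the design.

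## 3 Theory

Our constructive result rests on four conditions. The first three are counterparts of those in Schug et al. (2024).

(i) *Compositional support:* the codes span $\mathbb R^{d+1}$.

(ii) *Connected support:* the families of experiments are linked by shared points.

(iii) *No extra states:* the model has the order of the true system.

(iv) *A second channel:* there are at least two inputs or at least two outputs.

### 3.1 Teacher-student setup

The teacher is a system $\Sigma$. The student $\hat\Sigma$ is any system in the same class, and need not be generic. It *fits* on a design $Z$ if $\hat h_k(z)=h_k(z)$ for all $k$ and all $z\in Z$. It *generalizes* if it reproduces the teacher's output for every input sequence and every sequence of operating points. For a generic teacher, generalization is equivalent to similarity (Lemma 4).

The transposed system $\Sigma^\top=(A^\top,C^\top,B^\top)$ exchanges inputs and outputs. Transposing both teacher and student preserves fit and similarity, so we assume $m\ge q$ from now on. For $m\ge2$ we put

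$$e=\big\lceil\, n/\lfloor m/2\rfloor\,\big\rceil .$$

### 3.2 Identification & generalization

A system with one state shows both the obstacle and the remedy. Take $A=0$, $B(p)=p$ and $C=1$, so that $y_t=p_{t-1}u_{t-1}$. The student $\hat A=0$, $\hat B=1$, $\hat C(p)=p$ computes $p_tu_{t-1}$. It fits every frozen experiment and does not generalize.

Now give the teacher a second input, $B(p)=(p,1)$, and run experiments at $p=0,1,2$. A student that fits has $\hat B(p)=T_pB(p)$ at these points, for unknown scalars $T_p$. Since $\hat B$ is affine, its second difference vanishes:

$$T_0\,(0,1)-2T_1\,(1,1)+T_2\,(2,1)=0 .$$

This forces $T_0=T_1=T_2$.

With many states, $B$ alone gives too few equations. We therefore use $AB,A^2B,\dots$ as well. These have higher degree and require a longer dependency.

**Definition 3.1 (Sweep).** Let $\zeta(\tau)=\sum_{l=0}^r\tau^l\zeta_l$ be a curve of codes with $r\ge1$ and linearly independent $\zeta_l$. A *sweep* of degree $r$ and length $E+2$ consists of its values at distinct real numbers $\tau_0,\dots,\tau_{E+1}$.

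The weights $\lambda_i=\prod_{j\ne i}(\tau_i-\tau_j)^{-1}$ are nonzero and satisfy

$$\sum_i\lambda_i\,g(\tau_i)=0\quad\text{for every polynomial } g \text{ of degree at most } E. \tag{1}$$

**Definition 3.2 (Support).** A finite union of sweeps has *compositional support* if it spans $\mathbb R^{d+1}$. It has *connected support* if any two sweeps are linked by a chain of sweeps in which neighbors share a point.

Let $(\tilde A_i,\tilde B_i,\tilde C_i)$ be the local models, given in arbitrary bases. Assign one unknown $n\times n$ matrix $S_i$ to each point of the design. On each sweep, impose

$$\sum_i\lambda_i\,\tau_i^{\,l}\,S_i\tilde A_i^{\,k}\tilde B_i=0\qquad\text{for all } k,l\ge0\text{ with } l+r(k+\beta)\le E. \tag{2}$$

We can now state the results. Appendix A contains the formal versions and proofs.

**Theorem 1 (Generalization, informal).** *Let $m\ge2$. For any scheduling functions, $d(e+1)+2$ random frozen experiments determine almost every teacher up to similarity. No design with fewer than $1+d\max\{1,\ \beta+n/(m+q)\}$ points does so.*

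Since $e+1\le2+6n/(m+q)$, the two bounds are within a factor of eight.

**Theorem 2 (Linear identification, informal).** *Let $m\ge2$. Suppose the design has compositional and connected support, and each sweep of degree $r$ has $r(e+1)+1$ points. For a generic teacher, the equations (2) determine the coherent bases once one basis is fixed.*

For affine scheduling, one can use a nominal point and $e+1$ further points on each axis through it. For $z(p)=(1,p,\dots,p^d)$, any $d(e+1)+1$ distinct values of $p$ will do.

**Theorem 3 (One input and one output, informal).** *Let $m=q=1$, let the scheduling be affine, and suppose $\nu=n(n-1)/2+\beta n\ge1$. Join two parameters if they were varied together. If this graph has $a$ components of size at least two and $b$ isolated vertices, a generic teacher is fitted by exactly*

$$2^a\binom{2\nu}{\nu}^{b}$$

*complex systems up to similarity. At least $2^a\binom{\nu}{\lfloor\nu/2\rfloor}^b$ of them are real.*

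For a connected graph on $d\ge2$ vertices, the two solutions are $\Sigma$ and $\Sigma^\top$, and $d(n+2)$ experiments can isolate them. The impulse response of $\Sigma^\top$ along a schedule is that of $\Sigma$ along the reversed schedule. Only the direction of time remains undetermined.

## 4 Related work & Discussion

The synchronization argument and the notions of compositional and connected support come from Schug et al. (2024). They use one more task than the dimension of a task family to exclude finitely many inconsistent permutations and signs. Our symmetry group is continuous, so we need dependencies of higher degree and a proof that they give enough equations (Lemma 7).

The closest results on LPV systems are those of Zhang & Ljung (2017) and Alkhoury et al. (2017) described above. Zhang et al. (2020) examine what coherence should mean. The realization theory of Petreczky et al. (2017) gives uniqueness from the response to time-varying schedules. We know of no earlier generic guarantee from frozen data alone.

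Sontag et al. (2009) showed, by transposition, that step inputs do not identify generic bilinear systems with one control and one output. The step responses of $\dot x=(A_0+pA_1)x$, $x(0)=B$, $y=Cx$ carry exactly our frozen data with $\beta=0$. Theorem 3 gives the full size of this ambiguity, and Theorem 2 shows that a second output removes it.

Several tools are classical. The passage from pointwise isomorphism to isomorphism of families was studied by Hazewinkel & Perdon (1981), and Lemma 10 is a projective version of that principle. Lemma 14 uses the lattice of realizations over a ring (Sontag, 1977) and is related to the construction of determinantal representations by Dixon (1902). The use of one further experiment to remove a finite ambiguity also appears in Ovchinnikov et al. (2022).

Our results assume exact local models and a known order. We have not studied the conditioning of (2) or run numerical experiments. The optimal constant in Theorem 1 remains open, as does the case $m=q=1$ with general scheduling functions. A physically structured system may be non-generic, but the certificate in Theorem 5(a) still applies to it.

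# Appendix

## A Theoretical results

### A.1 Identification at a single operating point

Let $R=[B,AB,\dots,A^{n-1}B]$, and let $O$ be the matrix with block rows $C,CA,\dots,CA^{n-1}$. Both depend on $z$. The system is *reachable* at $z$ if $R(z)$ has rank $n$, and *minimal* at $z$ if $O(z)$ does too. A generic teacher is minimal at any prescribed finite set of codes.

We use three standard facts, valid over $\mathbb R$ and $\mathbb C$ (Sontag, 1998).

- If $\Sigma$ is minimal at $z$ and $\hat\Sigma$ fits at $z$, then $\hat\Sigma(z)=T_z\cdot\Sigma(z)$ for a unique invertible $T_z$. In particular, $\hat R=T_zR$ and $\hat O=OT_z^{-1}$ at $z$.
- Two systems with $n$ states that share $h_0(z),\dots,h_{2n-1}(z)$ share all $h_k(z)$.
- The pair $(A,B)$ is reachable if and only if $[sI-A,\ B]$ has rank $n$ for all $s\in\mathbb C$ (the Hautus test).

**Lemma 4.** *If $\Sigma$ is minimal at some $z_*\in z(\Omega)$, then a student generalizes if and only if it is similar to $\Sigma$.*

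*Proof.* Similar systems have equal outputs. Conversely, a student that generalizes shares with the teacher all products $C(z_{k+1})A(z_k)\cdots A(z_1)B(z_0)$. It therefore shares $O(z_*)A(z)R(z_*)$, $O(z_*)B(z)$ and $C(z)R(z_*)$ for all $z\in z(\Omega)$. Cancelling the full-rank factors gives $\hat\Sigma(z)=T_{z_*}\cdot\Sigma(z)$. These codes span $\mathbb R^{d+1}$. ∎

### A.2 Identification along sweeps

On a sweep of degree $r$ and length $E+2$, the matrices $A$ and $B$ are polynomials in $\tau$. Call $\Sigma$ *rich* on the sweep if the columns of

$$\tau^lA(\tau)^kB(\tau),\qquad l+r(k+\beta)\le E,$$

span all $\mathbb R^n$-valued polynomials of degree at most $E$.

**Theorem 5.** *Let $Z$ be a union of sweeps with compositional support, and let $\Sigma$ be minimal on $Z$. Normalize (2) by setting $S_0=I$ at one point of $Z$.*

*(a) If the normalized equations have a unique solution, then every student that fits on $Z$ is similar to $\Sigma$. The models $S_i\cdot(\tilde A_i,\tilde B_i,\tilde C_i)$ are the values of such a student, which is recovered by linear interpolation.*

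*(b) The solution is unique if the support is connected and $\Sigma$ is rich on every sweep.*

*(c) If $m\ge2$ and $E\ge r(e+1)-1$, a generic teacher is rich on the sweep.*

The proof uses two lemmas. The first adapts the dependency argument of Schug et al.

**Lemma 6.** *Let $\Sigma$ be rich on a sweep. Suppose that matrices $T_i$ satisfy*

$$\sum_i\lambda_i\tau_i^{\,l}\,T_iA(\tau_i)^kB(\tau_i)=0\qquad\text{whenever } l+r(k+\beta)\le E .$$

*Then all $T_i$ are equal.*

*Proof.* By richness, $\sum_i\lambda_iT_i\,g(\tau_i)=0$ for every vector polynomial $g$ of degree at most $E$. Fix $i\ne j$, and let $f$ be the monic polynomial whose roots are the other $E$ nodes. By (1), $\lambda_if(\tau_i)=-\lambda_jf(\tau_j)\ne0$. Taking $g=fv$ gives $T_iv=T_jv$ for every $v\in\mathbb R^n$. ∎

**Lemma 7.** *Richness holds in each of the following cases.*

*(a) $m\ge2$, $E\ge r(e+1)-1$, and $\Sigma$ is generic.*

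*(b) $r=1$, $E\ge n$, and $\Sigma$ is reachable at every nonzero point of the complex span of the sweep.*

*Proof.* Homogenize $A$ and $B$ to forms in $(x,y)$ of degrees $r$ and $r\beta$. Let $\mathcal M$ be the smallest linear space that contains the columns of $B$ and is closed under multiplication by $x$, $y$ and $A$. Richness means that $\mathcal M$ contains all vector forms of degree $E$.

(a) Richness is a full-rank condition, so one example suffices. Since the $\zeta_l$ are independent, any forms $A,B$ of these degrees can occur.

Split the states into at most $\lfloor m/2\rfloor$ decoupled groups of size at most $e$, and give each group two inputs. On a group with basis $v_1,\dots,v_g$, put $v_0=v_{g+1}=0$ and

$$Av_i=x^rv_{i+1}+y^rv_{i-1},\qquad B=[\,x^{r\beta}v_1,\ y^{r\beta}v_g\,].$$

Then $x^rv_1\in\mathcal M$, and

$$x^{r(i+1)}v_{i+1}=A\,(x^{ri}v_i)-x^ry^r\,(x^{r(i-1)}v_{i-1}).$$

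By induction, $x^{ri}v_i\in\mathcal M$ for all $i$. Symmetrically, $y^{r(g-i+1)}v_i\in\mathcal M$. A monomial divisible by neither $x^{ri}$ nor $y^{r(g-i+1)}$ has degree at most $r(g+1)-2<E$. Hence $\mathcal M$ contains $v_i$ times every monomial of degree $E$.

(b) It suffices to treat $E=n$. Let $B'=B$ if $\beta=1$, and $B'=[xB,yB]$ if $\beta=0$. By the Hautus test, the matrix of linear forms $[sI-A,\ B']$ has rank $n$ at every point $(s:x:y)$ of $\mathbb P^2$. It defines a surjection $\mathcal O(-1)^f\to\mathcal O^n$ with some kernel $K$.

The Buchsbaum–Rim complex of a surjection is exact (Eisenbud, 1995, §A2.6). Here it resolves $K$ as

$$\cdots\to\mathcal O(-n-2)^{\oplus}\to\mathcal O(-n-1)^{\oplus}\to K\to0 .$$

On $\mathbb P^2$ we have $H^1(\mathcal O(-1))=H^2(\mathcal O(-2))=0$, so $H^1(K(n))=0$. Every vector form $g(x,y)$ of degree $n$ can therefore be written as

$$g=(sI-A)\,w(s,x,y)+\sum_k s^kB'u_k(x,y).$$

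Apply the linear map $\sum_ks^kw_k(x,y)\mapsto\sum_kA^kw_k(x,y)$. It annihilates the first term and yields $g=\sum_kA^kB'u_k$. For real $g$ we may take real parts, so $g\in\mathcal M$. ∎

Part (b) replaces genericity by an explicit condition on lines with at least $n+2$ points.

*Proof of Theorem 5.* (a) A student that fits satisfies $\hat\Sigma(z_i)=S_i\cdot(\tilde A_i,\tilde B_i,\tilde C_i)$ for invertible $S_i$. After a constant change of basis we may assume $S_0=I$. Then $S_i\tilde A_i^k\tilde B_i=\hat A(\tau_i)^k\hat B(\tau_i)$, so (2) follows from (1). The same applies to the teacher. If the solution is unique, the normalized student and teacher agree on the spanning set $Z$, and hence everywhere.

(b) Write $(\tilde A_i,\tilde B_i,\tilde C_i)=P_i\cdot\Sigma(z_i)$. For any solution, Lemma 6 shows that $S_iP_i$ is constant on each sweep. By connectedness it is constant on $Z$, so $S_i=P_0P_i^{-1}$.

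(c) This is Lemma 7(a). ∎

### A.3 Generalization for arbitrary scheduling functions

**Theorem 8.**

*(a) Let $m\ge2$ and $N\ge d(e+1)+2$. For almost every $(\Sigma,p_1,\dots,p_N)\in\mathbb R^D\times\Omega^N$, every student that fits at $z(p_1),\dots,z(p_N)$ is similar to $\Sigma$.*

*(b) Let $m,q\ge1$ and $N<1+d\max\{1,\beta+n/(m+q)\}$. On any design with $N$ points, a generic teacher is fitted by infinitely many pairwise non-similar real students.*

We first reduce the candidates to finitely many, and then let the last experiment choose among them. For a design $Z$ with $N\ge1$ points, let $F_Z$ be the polynomial map that sends $\Sigma$ to $h_0,\dots,h_{2n-1}$ on $Z$. Let $\rho(Z)$ be the largest rank of its Jacobian.

**Lemma 9.** *We have $\rho(Z)\le\min\{D-n^2,\ Nn(m+q)\}$. If $\rho(Z)<D-n^2$, a generic teacher is fitted by infinitely many real similarity classes. If $\rho(Z)=D-n^2$, it is fitted by finitely many.*

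*Proof.* A system that is minimal somewhere has trivial stabilizer, so its orbit has dimension $n^2$. Since $F_Z$ is constant on orbits, $\rho(Z)\le D-n^2$. The same argument for a single frozen model, which has $n^2+n(m+q)$ parameters, bounds the contribution of each point by $n(m+q)$.

Near a generic teacher the rank is constant, so the real fiber is locally a manifold of dimension $D-\rho(Z)$. If this exceeds $n^2$, finitely many orbits cannot cover it.

If it equals $n^2$, the whole complex fiber through a generic teacher has dimension $n^2$, by the theorem on generic fiber dimension. All its members are minimal on $Z$, so all its orbits have dimension $n^2$. Each irreducible component is then a single orbit. ∎

**Lemma 10.** *If $m\ge2$ and $\Sigma$ is generic, every student that fits on all of $z(\Omega)$ is similar to $\Sigma$.*

*Proof.* Let $X\subset\mathbb P^d(\mathbb C)$ be the Zariski closure of $z(\Omega)$. It is irreducible, because analytic functions on $\Omega$ form an integral domain.

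By the Hautus test, the unreachable pairs are the projection of

$$\{([w],s,A,B):\ wA=sw,\ wB=0\},\qquad [w]\in\mathbb P^{n-1},\ s\in\mathbb C. \tag{3}$$

This is a vector bundle over $\mathbb P^{n-1}\times\mathbb C$ of total dimension $n^2+nm-m$. Unreachable pairs therefore have codimension at least $m\ge2$. For each $z\ne0$, the linear map $\Sigma\mapsto(A(z),B(z))$ is onto. Counting pairs $(\Sigma,[z])$ shows that a generic teacher is reachable on an open set $X^\circ\subset X$ whose complement is empty or has codimension at least two.

A generic teacher is also minimal on $z(\Omega^\circ)$ for a dense open set $\Omega^\circ\subset\Omega$, and there $\hat R=T_zR$. The matrix formed by stacking $R$ and $\hat R$ thus has rank at most $n$ on all of $X$. Hence $\hat R=TR$ on $X^\circ$ for a unique matrix function $T$.

Locally $T=\hat R_JR_J^{-1}$ for a set $J$ of $n$ columns. Corresponding columns of $R$ and $\hat R$ have equal degrees, so the entries of $T$ are regular functions on $X^\circ$. On the normalization of $X$, they extend across a set of codimension two. The normalization is an irreducible projective variety, so $T$ is constant. Thus $\hat\Sigma(z)=T\cdot\Sigma(z)$ on the spanning set $z(\Omega^\circ)$. ∎

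*Proof of Theorem 8.* (a) Put $N_0=d(e+1)+1$, and let $Z_0$ consist of $N_0$ distinct points $(1,\tau_i,\dots,\tau_i^d)$. Theorem 5 and Lemma 9 give $\rho(Z_0)=D-n^2$. Both are statements about codes and do not require $Z_0\subset z(\Omega)$.

We transfer this rank to the given scheduling functions. Any ball in $\Omega$ contains $d+1$ points with independent codes. Approximating a path through them gives a polynomial arc in the ball along which $1,\psi_1,\dots,\psi_d$ are independent. Their Wronskian is nonzero at some interior point of the arc, which we call $\tau=0$. Their span then has a basis with $\phi_0=1$ and $\phi_j(\tau)=\tau^j+O(\tau^{d+1})$.

Consider the points $\delta\tau_i$ of the arc. In the basis $\delta^{-j}\phi_j$, their codes tend to $Z_0$ as $\delta\to0$. The number $\rho$ is unchanged by this change of basis and is lower semicontinuous in the codes. So some $N_0$ points of $\Omega$ have $\rho=D-n^2$. The Jacobian minors are analytic in the operating points, so the same holds for almost all $N_0$-tuples.

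Fix such a tuple and a generic teacher. By Lemma 9, finitely many classes fit on the tuple. By Lemma 10, each class other than the teacher's fails to fit at some point of $\Omega$. By analyticity, it fails at almost every point. Almost every further experiment therefore excludes all of them, and Fubini's theorem completes the proof.

(b) If $N\le d$, a nonzero linear form $\ell$ vanishes on $Z$. Replacing $A(z)$ by $A(z)+c\,\ell(z)I$ gives students that fit. They have different traces for different $c$, so they are not similar.

If $N<1+\beta d+dn/(m+q)$, then $Nn(m+q)<D-n^2$ and Lemma 9 applies. ∎

### A.4 Failure cases

**Extra states.** The first two systems in Section 3.2 have the same frozen responses. Their difference has two states and zero frozen response, yet it outputs $(p_{t-1}-p_t)u_{t-1}$. For affine scheduling and $\beta=1$, adding it to one channel of any teacher gives a student with $n+2$ states that fits everywhere and does not generalize.

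**Loss of both reachability and observability.** Let $z=(1,p)$ with $p$ scalar, and let $\Sigma$ be minimal somewhere. Suppose there are real $p_1\ne p_2$, a real left eigenvector $w$ of $A(p_1)$ and a real right eigenvector $v$ of $A(p_2)$ with

$$wB(p_1)=0,\qquad C(p_2)v=0,\qquad wv=1.$$

Put $P=vw$, $Q=I-P$ and $T(p)=Q+\frac{p-p_2}{p-p_1}P$. The matrices $PAQ$ and $PB$ vanish at $p_1$, and $QAP$ and $CP$ vanish at $p_2$. Hence $T(p)\cdot\Sigma(p)$ lies in the same model class. It fits everywhere, and it is not similar to $\Sigma$ because $T$ is not constant. Some non-degeneracy is therefore needed for any number of channels.

### A.5 One input and one output

Let $m=q=1$ and $z=(1,p)$, and suppose $\nu=n(n-1)/2+\beta n\ge1$. Both $\det R$ and $\det O$ are forms of degree $\nu$. A *mask* is a nonempty set $S\subset\{1,\dots,d\}$, and its *face* is the set of $p$ supported in $S$. Fix masks that cover all indices, and join two indices if some mask contains both.

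**Theorem 11.** *Suppose this graph has $a$ components of size at least two and $b$ isolated vertices, and let $\Sigma$ be generic.*

*(a) Exactly $2^a\binom{2\nu}{\nu}^b$ complex similarity classes fit on all faces. At least $2^a\binom{\nu}{\lfloor\nu/2\rfloor}^b$ of them are real.*

*(b) Fix in advance the origin and $n+1$ further points on each axis. Add one point from each face of dimension at least two. For almost every choice of the added points, the classes that fit on this finite design are those in (a).*

We classify the solutions on one face at a time and then join the faces.

**Lemma 12.** *For a generic teacher, $\det R$ and $\det O$ are irreducible on the span of the codes of each face of dimension at least two. On each projectivized axis, their product has $2\nu$ distinct zeros.*

*Proof.* Let $\Delta(A,B)=\det[B,\dots,A^{n-1}B]$. If $\beta=1$, regard it as a form in the entries of $A$ and $B$. If $\beta=0$, then $n\ge2$. In that case fix $B,C$ with $CB\neq0$, choose a basis in which $B$ and $C^\top$ are multiples of the first basis vector, and regard $\Delta$ as a form in $A$.

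In both cases the zero set of $\Delta$ is irreducible. It is the projection of the vector bundle (3), or, for fixed $B$, of the corresponding bundle over $\mathbb P^{n-2}\times\mathbb C$. Moreover, $\Delta$ is not a proper power. For $n=1$ it equals $B$. For $n\ge2$ it equals $t$ when $B$ is the first basis vector and the only nonzero entries of $A$ are the subdiagonal $(1,\dots,1,t)$. So $\Delta(A,B)$ is irreducible, and likewise $\Delta(A^\top,C^\top)$.

These two forms are not proportional. For $\beta=1$, only the first involves $B$. For $\beta=0$, the lower shift matrix makes the second vanish but not the first. Their product is therefore squarefree.

By Bertini's theorems, a generic linear substitution in at least three variables preserves irreducibility, and one in two variables preserves squarefreeness. ∎

In particular, $\Sigma$ and $\Sigma^\top$ are not similar on any axis. Similarity only rescales $\det R$, whereas transposition exchanges it with $\det O$.

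**Lemma 13.** *For a generic teacher, a complex student that fits on a face of dimension at least two is similar there to $\Sigma$ or to $\Sigma^\top$.*

*Proof.* The entries of $OR$ are the $h_{i+j}$, so $\hat O\hat R=OR$ on the span of the codes. By Lemma 12 and unique factorization, $\det\hat R$ is proportional to $\det R$ or to $\det O$. Replacing $\Sigma$ by $\Sigma^\top$ if necessary, assume the former. Then $\det\hat O$ is proportional to $\det O$.

The change of basis is $T=\hat RR^{-1}=\hat O^{-1}O$. It becomes polynomial after multiplication by either of the coprime forms $\det R$ and $\det O$, so it is polynomial. It is homogeneous of degree zero, and hence constant. ∎

On an axis, $\det R\,\det O$ splits into linear factors. The next lemma shows that every division of these factors into two equal groups occurs.

**Lemma 14.** *For $d=1$, a generic teacher is fitted on the whole axis by exactly $\binom{2\nu}{\nu}$ complex classes. At least $\binom{\nu}{\lfloor\nu/2\rfloor}$ of them are real.*

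*Proof.* **Step 1: classes correspond to subsets.** Let $\mathcal Y$ be the affine space of pairs $(\chi,\eta)$ of forms in $(s,z)$ of the following kind. The form $\chi$ has degree $n$ and contains $s^n$ with coefficient one. The form $\eta$ has degree $n-1+2\beta$, and degree less than $n$ in $s$. A system gives the pair $\chi=\det(sI-A)$, $\eta=C\operatorname{adj}(sI-A)B$.

For any pair, expand $\eta/\chi=\sum_kh_ks^{-k-1}$. The Hankel matrix $H=(h_{i+j})_{0\le i,j<n}$ defines a map of bundles on $\mathbb P^1$,

$$H:\ \mathcal E_-=\bigoplus_{k=0}^{n-1}\mathcal O(-k-\beta)\ \longrightarrow\ \mathcal E_+=\bigoplus_{k=0}^{n-1}\mathcal O(k+\beta).$$

Its determinant is $\pm\operatorname{Res}_s(\chi,\eta)$, of degree $2\nu$. The companion matrix $\Gamma$ of $\chi$ maps $\mathcal E_-$ to $\mathcal E_-(1)$, its transpose maps $\mathcal E_+$ to $\mathcal E_+(1)$, and $H\Gamma=\Gamma^\top H$.

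Suppose that $\det H$ has distinct zeros, and view $\mathcal E_-$ as a subsheaf of $\mathcal E_+$. The quotient has length one at each zero. The intermediate sheaves are therefore the bundles

$$\mathcal E_I=\ker\Big(\mathcal E_+\to\bigoplus_{z\notin I}\operatorname{coker}H(z)\Big),$$

where $I$ is a subset of the zeros. The bundle $\mathcal E_I$ has degree $|I|-\nu$. It equals $\mathcal E_-$ or $\mathcal E_+$ near each point, so $\Gamma^\top$ maps it to $\mathcal E_I(1)$.

If $\mathcal E_I$ is trivial, a trivialization gives a system with responses $h_k$. Its matrix $A$ is $\Gamma^\top$, its $B$ is the inclusion of the first summand of $\mathcal E_-$, and its $C$ is the projection to the first summand of $\mathcal E_+$.

Conversely, a system with these responses has characteristic polynomial $\chi$, because $\chi$ and $\eta$ are coprime. It factors $H$ as $OR$, so $O$ trivializes some $\mathcal E_I$. Since $OA=\Gamma^\top O$, the construction above returns this system. Two trivializations differ by a constant matrix. Thus the classes correspond bijectively to the $\nu$-element sets $I$ for which $\mathcal E_I$ is trivial.

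**Step 2: generic systems give generic pairs.** By Step 1 and Lemma 12, a generic fiber of the map from systems to $\mathcal Y$ is a finite union of orbits. Its image therefore has dimension $D-n^2=n^2+2(\beta+1)n$. This equals

$$\dim\mathcal Y=\sum_{j=1}^n(j+1)+\sum_{k=0}^{n-1}(k+2\beta+1),$$

so the map is dominant.

**Step 3: every subset occurs.** Let $\mathcal Y^\circ$ be the dense open set on which the plane curve $\chi=0$ is smooth and $\det H$ has distinct zeros. The triples $(\chi,\eta,I)$ with $|I|=\nu$ form a finite unramified cover of $\mathcal Y^\circ$.

The zeros of $\det H$ correspond to the points where $\chi=\eta=0$. Division by $\chi$ shows that, for fixed $\chi$, the forms $\eta$ give the entire very ample system cut out by plane curves of degree $n-1+2\beta$. The monodromy group of the hyperplane sections of an irreducible complex projective curve is the full symmetric group (Arbarello et al., 1985, Ch. III, §1). The cover is therefore connected, and hence irreducible.

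A bundle $\mathcal E_I$ of degree zero on $\mathbb P^1$ is trivial exactly when $H^0(\mathcal E_I(-1))=0$. This says that

$$H^0(\mathcal E_+(-1))\longrightarrow\bigoplus_{z\notin I}\operatorname{coker}H(z),$$

a map between spaces of dimension $\nu$, is invertible. The condition is Zariski open on the cover, and it holds somewhere by Step 2. The set where it fails has smaller dimension, and so does its image in $\mathcal Y^\circ$. For a generic pair, all $\binom{2\nu}{\nu}$ subsets therefore give systems.

**Step 4: real solutions.** If the teacher is real and $I$ is closed under conjugation, then $\mathcal E_I$ has a basis of real sections and gives a real system. Group the zeros into $\nu$ pairs, each closed under conjugation. For even $\nu$, choose half of the pairs.

For odd $\nu$, the form $\det R$ has a real zero, so some pair consists of two real points. Choose one of these points and half of the other pairs. This gives $2\binom{\nu-1}{(\nu-1)/2}\ge\binom{\nu}{\lfloor\nu/2\rfloor}$ subsets. ∎

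*Proof of Theorem 11.* (a) Each class that fits has exactly one representative equal to the teacher at $p=0$. Let $\Sigma^*$ be this representative for $\Sigma^\top$. By Lemma 13, a normalized student equals $\Sigma$ or $\Sigma^*$ on each face of dimension at least two.

The two options differ on every axis, so masks that share an index must make the same choice. Each component of size at least two thus has exactly two options, both real. Each isolated vertex has the options counted in Lemma 14.

A normalized student is freely specified by its coefficients of $p_1,\dots,p_d$, and each face constrains only the coefficients in one component. The counts therefore multiply.

(b) The teacher is minimal at the fixed points. At these points, a student that fits shares its characteristic polynomial and $h_0,\dots,h_{n-1}$. Along an axis these have degree at most $n+1$, so agreement at $n+2$ points implies agreement on the axis. By the Cayley–Hamilton theorem, the student fits on every axis.

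Part (a), applied to singleton masks, leaves finitely many such classes. A class that fails somewhere on a face fails at almost every point of that face. Almost every choice of the added points excludes all classes that fail on some face. ∎

For the masks $\{1,2\},\{2,3\},\dots,\{d-1,d\}$ with $d\ge2$, the design in (b) has $1+d(n+1)+(d-1)=d(n+2)$ points and leaves only $\Sigma$ and $\Sigma^\top$.
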